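# The Price of Resampling in Qualitative Dueling Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Thompson Condorcet sampling (TCS) is an algorithm for the qualitative dueling bandit problem that redraws its posterior sample until the sample has a Condorcet winner. We ask what this step costs. With $K$ arms and four feedback levels, we show that TCS can have regret $\Omega(T/\log T)$ at every horizon $K\le T\le e^{cK}$, even though the true preferences are transitive. For a fixed gap $\Delta$ the burn-in is polynomial in $K$, but its worst-case degree is $\Theta(\Delta^{-2})$. When no Condorcet winner exists, TCS has linear regret against the von Neumann winner under a mild condition. Both failures disappear if the agent keeps its first sample and plays a maximal lottery of it. The resulting algorithm retains the leading constant known for TCS, with a remainder nearly linear in $K$.

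## 1 Introduction

In a multi-armed bandit problem, an agent learns which of $K$ arms is best by trying them. In the dueling bandit (DB) problem, "best" is defined through pairwise comparisons (Yue et al. 2012). The qualitative dueling bandit (QDB) problem keeps this definition, but each pull returns a grade on an ordered scale, and an arm wins a duel by receiving the higher grade (Busa-Fekete et al. 2013; Xu, Honda, and Sugiyama 2019).

Xu et al. proposed TCS for this problem. It draws a grade distribution for every arm from the posterior and pulls the arm that beats all others in the draw. Grade distributions can beat one another in a cycle, as intransitive dice do, so there may be no such arm. TCS then draws again.

This step looks harmless, since it makes TCS exact Thompson sampling (Thompson 1933) for a prior that knows a Condorcet winner exists. Xu et al. proved a logarithmic regret bound whose leading constant can be arbitrarily smaller than what DB algorithms allow. Their remainder contains a factor $4^K$, which they attributed to the analysis.

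In this paper, we ask whether discarding cyclic samples affects what is learned. It does, because a cycle through the true winner shows that one of its duels is unsettled, and redrawing throws that signal away. We prove three things.

- Copies of a losing arm can keep TCS away from the winner for exponentially many rounds. At a fixed gap, the delay is polynomial in $K$, and we determine the order of its degree.
- Without a Condorcet winner, TCS can settle on a mixture of arms only if the mixture contains every arm. This typically forces linear regret.
- Playing a maximal lottery of the first sample repairs both problems and needs no forced exploration.

Section 2 reviews related work and Section 3 sets up the problem. Sections 4 and 5 analyze TCS with and without the Condorcet winner. Section 6 presents the repaired algorithm. All proofs are in the appendices.

## 2 Related Work

Two lines of research are close to ours. The first concerns failures of Thompson sampling in high dimension. Wang and Chen (2018) and Zhang and Combes (2021) gave exponential lower bounds for combinatorial bandits, and Hamidi and Bayati (2020) did so for linear bandits. There, the reward of one action depends on many parameters. In our instances each arm has three parameters, and the obstruction comes from arms that lose to both contenders. For misspecified models, Dai, Chen, and Qian (2026) studied the long-run dynamics of Thompson sampling. Wu and Liu (2016) observed empirically that DB algorithms built for a Condorcet winner do badly when none exists.

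The second line concerns randomized winners. Maximal lotteries (Fishburn 1984) are insensitive to cloning alternatives (Brandl, Brandt, and Seedig 2016). Dudík et al. (2015) brought them to the DB problem as von Neumann winners. The idea of playing an equilibrium of a posterior sample is not ours. O'Donoghue, Lattimore, and Osband (2021) showed that it fails in matrix games against an informed opponent. Abe, Ariu, and Wang (2026) showed that in self-play its cumulative duality gap is $O(\sqrt T)$ for each fixed game with a unique equilibrium, and $O(\log T)$ if that equilibrium is pure. We analyze the idea under qualitative feedback, with explicit dependence on $K$ and a Kullback–Leibler (KL) leading constant.

Regret $O(\sum_i \Delta_i^{-1}\log T)$ is already available by simulating duels (Saha and Gaillard 2022), but this gives up the constant of Xu et al. Our proofs use the odds-ratio argument of Agrawal and Goyal (2013), and Dirichlet estimates of the kind used by Riou and Honda (2020).

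## 3 Problem Formulation

Arm $i\in[K]$ returns independent grades from $P^{(i)}\in\mathcal P_L$, the simplex on $[L]$, where $K,L\ge2$. For $x,y\in\mathcal P_L$, let
$$A(x,y)=\frac12\sum_{k,l}\operatorname{sgn}(k-l)\,x_ky_l .$$
Then $\frac12+A(x,y)$ is the probability that $x$ wins a duel with $y$, with ties split evenly. We say that $x$ *beats* $y$ if $A(x,y)>0$. The function $A$ is bilinear and antisymmetric, and $|A|\le\frac12$. It satisfies $|A(x,z)-A(y,z)|\le\|x-y\|$, where $\|\cdot\|$ is the total variation distance.

An arm $*$ is the *Condorcet winner* if $\Delta_i=A(P^{(*)},P^{(i)})>0$ for all $i\ne *$. Let $a_t$ be the arm pulled at round $t$, and put $\Delta_*=0$ and $\Delta_{\min}=\min_{i\ne *}\Delta_i$. The regret is $R_T=\sum_{t\le T}\Delta_{a_t}$.

A *maximal lottery* is a probability vector $w$ on $[K]$ with $\sum_j w_jA(P^{(j)},P^{(k)})\ge0$ for all $k$. One exists by the minimax theorem. If there is a Condorcet winner, the only maximal lottery is the point mass on it. Without a Condorcet winner, we use the von Neumann regret
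$$R^{\rm vN}_T=\max_k\sum_{t\le T}A(P^{(k)},P^{(a_t)}).$$

Let $N_i(t)$ count the pulls of arm $i$ before round $t$. Each arm has the prior $\mathrm{Dir}(1,\dots,1)$, and $\Pi_t$ is the product posterior of $\theta=(\theta^{(1)},\dots,\theta^{(K)})$. Put
$$p_i(t)=\Pi_t(i\text{ is the Condorcet winner of }\theta),\qquad Z_t=\sum_ip_i(t).$$
TCS first pulls each arm $t_0\ge0$ times. Afterwards its redrawing loop selects arm $i$ with probability $p_i(t)/Z_t$. The leading term in the bound of Xu et al. is $(1+\varepsilon)\sum_{i\ne*}\Delta_i\log T/\kappa_i(0)$, where
$$\kappa_i(x)=\inf\{\mathrm{KL}(P^{(i)},Q):A(Q,P^{(*)})\ge x\}.$$

Below, $c$ and $C$ are positive absolute constants and $C_L$ depends only on $L$. Their values may change between occurrences.

## 4 Resampling with the Condorcet Winner

Consider the instance in Table 1. Arm 1 beats arm 2 by $\Delta$ and each *spoiler* by $(1-\sigma)\Delta$. Arm 2 beats each spoiler by $\frac12-\sigma$. The preferences are therefore transitive.

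**Table 1.** An instance on which resampling hides the winner.

| | Grade 1 | Grade 2 | Grade 3 | Grade 4 |
|---|---|---|---|---|
| Arm 1 | $\frac12-\Delta$ | 0 | 0 | $\frac12+\Delta$ |
| Arm 2 | 0 | 0 | 1 | 0 |
| Arms $3,\dots,K$ (spoilers) | $\sigma$ | $1-2\sigma$ | 0 | $\sigma$ |

TCS pulls a spoiler only until it is unlikely to beat arm 2, which takes $O(\log T)$ pulls. This is too few to settle the spoiler's close duel with arm 1. With many spoilers, almost every draw contains one that beats arm 1, so arm 1 is almost never selected.

**Theorem 1.** *There is a constant $C$ with the following property. Let $T\ge K\ge C$, $\ell=\log T$, $t_0\le\ell$, and $0<\Delta\le1/C$. Assume that either*

1. *$\sigma=0$ and $K\ge C\ell\,e^{C\ell\Delta}$, or*
2. *$\sigma=10^{-3}$ and $K\ge(\ell/\Delta)^Ce^{C\ell\Delta^2}$.*

*Then, with probability at least $9/10$, TCS pulls arm 1 at most $C\ell/\Delta^2$ times in the first $T$ rounds.*

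The proof is in Appendix B. Taking $\Delta=1/\ell$ in the first case and fixing $\Delta$ in the second gives the following.

**Corollary 1.** *There is a constant $c$ such that, for $L=4$:*

*(a) For all large $K$, all $K\le T\le e^{cK}$, and all $t_0\le\log T$, some instance has $\mathbb E[R_T]\ge T/(2\log T)$.*

*(b) Fix $\Delta\le c$ and $t_0$. For all large $K$, some instance with $\Delta_{\min}\ge0.999\Delta$ has $\mathbb E[R_T]\ge\Delta T/2$ at $T=\lfloor K^{c/\Delta^2}\rfloor$.*

Thus, with a fixed $t_0$, TCS has no regret bound of the form $f(\Delta_{\min})\,\mathrm{poly}(K,\log T)$ for any function $f$. The zeros in Table 1 are inessential: perturbing each distribution by $T^{-2}$ changes the probability of any event in the first $T$ rounds by at most $1/T$.

The exponent in (b) has the correct order.

**Theorem 2.** *Assume that the Condorcet winner exists and that $P^{(i)}_L\le3/4$ for all $i$. Then TCS satisfies*
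$$\mathbb E[R_T]\le Kt_0+C_L\frac{K\log T}{\Delta_{\min}^2}+\Big(\frac K{\Delta_{\min}}\Big)^{C_L/\Delta_{\min}^2}.$$

The proof is in Appendix C. These results do not contradict the bound of Xu et al., which chooses $t_0$ from the unknown instance. They show that the factor $4^K$ is only partly due to the analysis. The dependence on $K$ is polynomial at a fixed gap, but its degree grows as $\Delta_{\min}^{-2}$, and it becomes exponential for gaps of order $1/K$.

Four grades are the fewest for which resampling matters. For $L=3$,
$$2A(x,y)=(1-x_1)(1-y_3)-(1-y_1)(1-x_3),$$
so the arm maximizing $(1-\theta_1)/(1-\theta_3)$ is the Condorcet winner and TCS never redraws. For $L=2$, the arm maximizing $\theta_2$ wins.

## 5 Resampling without the Condorcet Winner

TCS is well defined even if the true instance is cyclic, and one might hope that it then approaches a maximal lottery. This usually fails.

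**Theorem 3.** *Assume that no two arms tie, that there is no Condorcet winner, and that some arm has weight zero in every maximal lottery. Then TCS satisfies $\limsup_{T}R_T^{\rm vN}/T>0$ almost surely.*

*The third assumption follows from the first two if $P^{(1)},\dots,P^{(K)}$ span $\mathbb R^L$, or if one arm is stochastically dominated by another.*

The proof is in Appendix D. The spanning condition holds for almost every instance with $K\ge L$. A concrete example is the cycle formed by $(0.4,0,0,0.6)$, $(0,0,1,0)$, and $(0,0.6,0,0.4)$, together with the dominated arm $(1,0,0,0)$.

## 6 Thompson Lottery Sampling

Algorithm 1 agrees with TCS whenever the first draw has a Condorcet winner. Otherwise it solves one linear program instead of redrawing. Any measurable choice among maximal lotteries is allowed.

> **Algorithm 1: Thompson lottery sampling (TLS)**
>
> For $t=1,2,\dots$:
> 1. Draw $\theta(t)\sim\Pi_t$.
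> 2. Find a maximal lottery $w(t)$ of $\theta(t)$.
> 3. Pull $a_t\sim w(t)$ and update its posterior.

If the winner loses a duel in the sample, the lottery must put weight on arms that beat it or tie with it there. The unsettled duel therefore gets explored.

**Theorem 4.** *If the Condorcet winner exists, TLS satisfies*
$$\mathbb E[R_T]\le C_L\sum_{i\ne*}\frac{\log T}{\Delta_i}+C_L\frac{K\log^2K}{\Delta_{\min}^{6L}} .$$

The proof is in Appendix E. On the instances of Corollary 1(a), this bound is $K\,\mathrm{polylog}(T)$, whereas TCS has regret $\Omega(T/\log T)$. The repair also preserves the asymptotic guarantee.

**Theorem 5.** *Assume that $P^{(i)}_L<1$ for all $i$. Then TLS satisfies $R^{\rm vN}_T/T\to0$ almost surely. If the Condorcet winner exists, it also satisfies*
$$\limsup_{T\to\infty}\frac{\mathbb E[R_T]}{\log T}\le\sum_{i\ne*}\frac{\Delta_i}{\kappa_i(0)}.$$

The proof is in Appendix F.

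## 7 Conclusions

We studied what Thompson sampling should do with a posterior sample that has no Condorcet winner. Discarding it can delay learning exponentially when the winner exists, and typically prevents learning when it does not. Playing its maximal lottery avoids both outcomes.

The constants in Theorem 1 are very large and we ran no experiments, so we do not know the smallest $K$ at which the effect is visible. A gap-free bound for TLS, and its rate without a Condorcet winner, are left for future work.

## References

- Abe, Ariu, and Wang (2026). Thompson sampling for learning in zero-sum games. arXiv:2610.18899.
- Agrawal and Goyal (2013). Further optimal regret bounds for Thompson sampling. *AISTATS*.
- Brandl, Brandt, and Seedig (2016). Consistent probabilistic social choice. *Econometrica*.
- Busa-Fekete, Szörényi, Weng, Cheng, and Hüllermeier (2013). Top-k selection based on adaptive sampling of noisy preferences. *ICML*.
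- Cover and Thomas (2006). *Elements of Information Theory*, 2nd ed.
- Dai, Chen, and Qian (2026). Dynamic decision-making under model misspecification: A stochastic stability approach. arXiv:2602.17086.
- Dudík, Hofmann, Schapire, Slivkins, and Zoghi (2015). Contextual dueling bandits. *COLT*.
- Fishburn (1984). Probabilistic social choice based on simple voting comparisons. *Review of Economic Studies*.
- Ganesh and O'Connell (1999). An inverse of Sanov's theorem. *Statistics & Probability Letters*.
- Hamidi and Bayati (2020). On frequentist regret of linear Thompson sampling. arXiv:2006.06790.
- O'Donoghue, Lattimore, and Osband (2021). Matrix games with bandit feedback. *UAI*.
- Riou and Honda (2020). Bandit algorithms based on Thompson sampling for bounded reward distributions. *ALT*.
- Saha and Gaillard (2022). Versatile dueling bandits. *ICML*.
- Thompson (1933). On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika*.
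- Wang and Chen (2018). Thompson sampling for combinatorial semi-bandits. *ICML*.
- Wu and Liu (2016). Double Thompson sampling for dueling bandits. *NeurIPS*.
- Xu, Honda, and Sugiyama (2019). Dueling bandits with qualitative feedback. *AAAI*. arXiv:1809.05274.
- Yue, Broder, Kleinberg, and Joachims (2012). The K-armed dueling bandits problem. *JCSS*.
- Zhang and Combes (2021). On the suboptimality of Thompson sampling in high dimensions. *NeurIPS*.

## A Preliminaries

We generate each arm's infinite stream of grades in advance. Let $\pi_{i,n}$ be the posterior of arm $i$ after its first $n$ grades. Let $\mathcal F_t$ be generated by all streams and by the draws and choices before round $t$. We use the conditional Borel–Cantelli lemma: almost surely, events $E_t\in\mathcal F_{t+1}$ occur infinitely often if and only if $\sum_t\mathbb P(E_t\mid\mathcal F_t)=\infty$.

In the first two lemmas we drop the arm index. Let $\hat P$ be the empirical distribution of $n$ grades, with $\hat P=P$ if $n=0$. It has at most $M_n=\binom{n+L-1}{L-1}\le(n+1)^{L-1}$ possible values. Let $m(\hat P;\theta)$ be its probability under $\theta$. The method of types (Cover and Thomas 2006, Ch. 11) gives
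$$M_n^{-1}e^{-n\mathrm{KL}(\hat P,\theta)}\le m(\hat P;\theta)\le e^{-n\mathrm{KL}(\hat P,\theta)},\tag{1}$$
and $m(\hat P;\theta)=m(\hat P;\hat P)e^{-n\mathrm{KL}(\hat P,\theta)}$.

**Lemma 1.** *Let $S\subset\mathcal P_L$ be measurable, $Q\in\mathcal P_L$, $0<\epsilon\le1/(2n+2)$, and $r>0$. Then:*

*(a) $\pi_n(S)\le M_n\exp(-n\inf_{\theta\in S}\mathrm{KL}(\hat P,\theta))$.*

*(b) $\pi_n(\|\theta-Q\|\le\epsilon)\ge\frac12\epsilon^{L-1}M_n\,m(\hat P;Q)\ge\frac12\epsilon^{L-1}e^{-n\mathrm{KL}(\hat P,Q)}$.*

*(c) $\mathbb E\,\pi_n(\|\theta-P\|\ge r)\le2M_ne^{-nr^2/2}$.*

*Proof.* The posterior has density $M_n\,m(\hat P;\theta)$ with respect to the uniform prior, which gives (a). For (b), the set $(1-\epsilon)Q+\epsilon\mathcal P_L$ has prior mass $\epsilon^{L-1}$ and lies within $\epsilon$ of $Q$. On it, $m(\hat P;\theta)\ge(1-\epsilon)^nm(\hat P;Q)\ge m(\hat P;Q)/2$. For (c), one of $\|\hat P-P\|$ and $\|\theta-\hat P\|$ is at least $r/2$. Apply (1), (a), and Pinsker's inequality $\mathrm{KL}\ge2\|\cdot\|^2$. ∎

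**Lemma 2.** *For $0<\delta\le1/2$, put $\rho_n=\pi_n(\|\theta-P\|\le\delta)$ and $o_n=(1-\rho_n)/\rho_n$. Then*
$$\mathbb E[o_n]\le C_L\delta^{1-L}(n+1)^{2L-2}e^{-n\delta^2/2},\qquad\log(1/\rho_n)\le C_L(n+1)\log(1/\delta).$$

*Proof.* Let $\epsilon=\delta/(2n+2)$ and $s=\|\hat P-P\|$. We claim that
$$m(\hat P;P)\,o_n\le2\epsilon^{1-L}e^{-n\delta^2/2}.$$
If $s<\delta/2$, then $1-\rho_n\le M_ne^{-n\delta^2/2}$ by Lemma 1(a), and the claim follows from Lemma 1(b) with $Q=P$.

Otherwise take $Q=P+\lambda(\hat P-P)$ with $\lambda=\delta/(2s)$, so that $\|Q-P\|=\delta/2$. Convexity and Pinsker's inequality give
$$\mathrm{KL}(\hat P,P)-\mathrm{KL}(\hat P,Q)\ge\lambda\,\mathrm{KL}(\hat P,P)\ge\delta^2/2,$$
and the claim again follows from Lemma 1(b). Summing over $\hat P$ proves the first bound.

For the second, apply Lemma 1(b) to $Q=P+\frac\delta2(\hat P-P)$, which has $\mathrm{KL}(\hat P,Q)\le\log(2/\delta)$. ∎

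The next lemma shows that rarely pulled arms are easily made winners. Put $u_i=1-\theta^{(i)}_L$.

**Lemma 3.** *Let $B$ be a nonempty set of arms with $N_j(t)\le n$ for all $j\in B$, and let $0<r\le1$. Then*
$$\sum_{j\in B}p_j(t)\ge(r/2)^{n+L-1}\,\Pi_t(u_k\ge r\text{ for all }k\notin B).$$

*Proof.* Since $2A(\theta^{(j)},\theta^{(k)})\ge(1-u_j)u_k-u_j$, arm $j$ beats arm $k$ whenever $u_j<u_k/2$. For $j\in B$, the law of $u_j$ is $\mathrm{Beta}(\alpha,\beta)$ with $\alpha\le n+L-1$ and $\beta\ge1$. A change of variables gives
$$\Pi_t(u_j<\lambda v)\ge\lambda^{n+L-1}\Pi_t(u_j<v)\qquad(\lambda,v\in(0,1]).$$
By independence, $p_j(t)\ge2^{-(n+L-1)}\Pi_t(j=\arg\min_ku_k)$. Now sum over $B$. The minimizer lies in $B$ if one fixed $j\in B$ has $u_j<r$, which has probability at least $r^{n+L-1}$, and all arms outside $B$ have $u_k\ge r$. ∎

**Lemma 4.** *If $P_L^{(i)}<1$ for all $i$, then TCS and TLS almost surely pull every arm infinitely often.*

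*Proof.* Both algorithms pull arm $j$ with probability at least $p_j(t)$ after any forced pulls. Suppose that the set $B$ of finitely pulled arms is nonempty, and take $r<\min_i(1-P_L^{(i)})$. The other posteriors concentrate at the truth, so Lemma 3 keeps $\sum_{j\in B}p_j(t)$ bounded away from zero. This contradicts the conditional Borel–Cantelli lemma. ∎

## B Proof of Theorem 1

Write $x=\theta^{(1)}$ and $z=\theta^{(2)}$, and let $y$ denote the sample of a spoiler. For any $v,v'\in\mathcal P_4$, we have $2A(v',v)=\sum_kv'_kb_k(v)$, where
$$b_1=v_1-1,\qquad b_2=v_1-v_3-v_4,\qquad b_3=v_1+v_2-v_4,\qquad b_4=1-v_4 .$$
These coefficients are nondecreasing in $k$.

Suppose that $v$ is Dirichlet with total parameter $n+4$. A coordinate with parameter 1 exceeds $r$ with probability $(1-r)^{n+3}$. If $v_1$ and $v_4$ both have parameter 1, integrating their joint density $(n+3)(n+2)(1-v_1-v_4)^{n+1}$ gives
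$$\mathbb P(v_4>r+\lambda v_1)=\frac{(1-r)^{n+3}}{1+\lambda}\qquad(\lambda\ge0).\tag{2}$$
This applies to $z$, and also to $y$ when $\sigma=0$ or $n=0$.

Set $\gamma=10^{-5}$, $C_0=3\cdot10^6$, and
$$n_1=\lceil10^6\ell\rceil,\qquad n_*=\lceil C_0\ell/\Delta^2\rceil,\qquad\bar n=\lceil12C_0\ell/\gamma\rceil .$$
The forced pulls do not reach $n_*$ or $\bar n$. Let $S_n$ count grade 4 among the first $n$ grades of arm 1. For a spoiler $i$, let
$$q_i=\min_{0\le n\le\bar n}\pi_{i,n}(y_4-y_1>24\Delta).$$
We first isolate the properties of the streams that we need.

**Lemma 5.** *If $C$ is large enough, the following hold together with probability at least $0.97$.*

- *(E1) $|S_n-n(\frac12+\Delta)|\le\sqrt{2n\ell}$ for all $n\le T$.*
- *(E2) $\pi_{i,n}(y_3+y_4>0.01)\le e^{-\gamma n}$ for all spoilers $i$ and all $n_1\le n\le T$.*
- *(E3) $\sum_{i\ge3}q_i\ge12C_0\ell+2000$.*

*Proof.* By Hoeffding's inequality, (E1) fails with probability at most $2T^{-3}$. By Lemma 1(c) with $r=0.009$ and Markov's inequality, (E2) fails with probability at most $2KT(T+1)^3e^{-3\gamma n_1}$, which is less than $0.01$.

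The $q_i$ are i.i.d. in $[0,1]$, so their variance is at most their mean. By Chebyshev's inequality, (E3) fails with probability less than $0.01$ once
$$(K-2)\,\mathbb E[q_i]\ge24C_0\ell+4000.\tag{3}$$
If $\sigma=0$, then (2) gives $q_i=\frac12(1-24\Delta)^{\bar n+3}$, and the first hypothesis implies (3).

Let $\sigma=10^{-3}$. Let $D_n$ be the number of 4s minus the number of 1s among the first $n$ grades of spoiler $i$. Consider the event that $D_n\ge25\Delta n$ for all $n\le\bar n$. On this event,
$$q_i\ge\frac12\Big(\frac{\Delta}{2\bar n+2}\Big)^3 .$$
Indeed, for $n\ge1$ use Lemma 1(b) with $Q=\hat P$ and $\epsilon=\Delta/(2n+2)$, and for $n=0$ use (2).

A finite sequence with nonnegative sum has a cyclic shift with nonnegative partial sums. Hence the event has probability at least $\mathbb P(D_{\bar n}\ge25\Delta\bar n)/\bar n$. Consider the type with $\lfloor\sigma\bar n\rfloor$ ones, $\lceil(\sigma+25\Delta)\bar n\rceil$ fours, and all other grades equal to two. Its $\chi^2$-divergence from $P^{(i)}$, and hence its KL divergence, is $O((\Delta+1/\bar n)^2)$. By (1),
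$$\mathbb E[q_i]\ge\Omega(\Delta^3\ell^{-7})\,e^{-O(\ell\Delta^2)},$$
so the second hypothesis implies (3). ∎

From now on, fix streams satisfying (E1)–(E3). If $N_1(t)=n$, the Beta–binomial identity gives
$$\Pi_t(x_1\ge v)=\mathbb P\big(\mathrm{Bin}(n+3,v)\le n-S_n\big).\tag{4}$$

**Lemma 6.** *If $t\le T$ and $N_1(t)\le n_*$, then $Z_t\ge e^{-10C_0\ell}$.*

*Proof.* Let $B=\{j\ge2:N_j(t)\le n_1\}$. Let $H$ be the event that both of the following hold:

- Every spoiler outside $B$ has $y_3+y_4\le0.01$.
- If $2\notin B$, then $z_1+z_2\le1/4$ and $z_1<z_4\le3/4$.

By (E2) and (2), $\Pi_t(H)\ge1/4$. Consider $H\cap\{x_1\ge1/2\}$.

If $B\ne\emptyset$, all arms outside $B$ have $u_k\ge1/4$ on this event, so Lemma 3 applies with $r=1/4$.

If $B=\emptyset$, arm 2 is the Condorcet winner on this event. It wins against each spoiler with probability at least $0.75\cdot0.99>1/2$. Also $b_1(x)\ge-\frac12$, $b_2(x),b_3(x)\ge0$, and $b_4(x)\ge\frac12$, so $2A(z,x)\ge(z_4-z_1)/2>0$.

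In both cases,
$$Z_t\ge\tfrac14\,8^{-(n_1+3)}\,\Pi_t(x_1\ge\tfrac12).$$
Put $n=N_1(t)$. The KL divergence of $\mathrm{Ber}(q)$ from $\mathrm{Ber}(\frac12)$ is at most $4(q-\frac12)^2$. Thus (4), (1), and (E1) give
$$\Pi_t(x_1\ge\tfrac12)\ge\tfrac18\,\mathbb P\big(\mathrm{Bin}(n,\tfrac12)=n-S_n\big)\ge\frac{e^{-8n\Delta^2-16\ell}}{8T}.$$
Hence $Z_t\ge\exp(-C_0\ell-8n\Delta^2)\ge e^{-10C_0\ell}$. ∎

Call a spoiler *saturated* if $N_i(t)\ge\bar n$. Let $X$ count the rounds $t\le T$ in which $N_1(t)\le n_*$ and a saturated spoiler is pulled.

**Lemma 7.** $\mathbb E[X]\le81$.

*Proof.* By (E2), the $\Pi_t$-probability that some saturated spoiler has $y_3+y_4>0.01$ is at most $e^{-11C_0\ell}$. Let $F$ be the event that the sample without arm 2 has a Condorcet winner, and that this winner is a saturated spoiler whose sample $y$ has $y_3+y_4\le0.01$. The event $F$ is independent of $z$.

On $F$, this spoiler can beat arm 2 only if $z_1+z_2\ge1/3$. That has probability at most $2(5/6)^{N_2(t)+3}$.

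On $F$, arm 2 is the Condorcet winner if $z_4>0.07+3z_1$. To see this, let $v$ be the sample of any arm other than 2, including $y$ itself. Then
$$0\le2A(y,v)\le0.99\,b_2(v)+0.01\,b_4(v),$$
so $b_2(v)\ge-0.02$. Since $b_2(v)\le1-2v_4$, also $b_4(v)\ge0.49$. Therefore
$$2A(z,v)\ge-z_1-0.02+0.49z_4>0.$$
By (2), $p_2(t)\ge\frac14(0.93)^{N_2(t)+3}\Pi_t(F)$.

We compare the two bounds, divide by $Z_t$, and use Lemma 6. In a round with $N_1(t)\le n_*$, a saturated spoiler is pulled with conditional probability at most
$$e^{-C_0\ell}+8\,(0.9)^{N_2(t)}\,\mathbb P(a_t=2\mid\mathcal F_t).$$
Arm 2 is pulled at most once at each value of $N_2$. Summing over $t$ gives $\mathbb E[X]\le1+8\sum_{n\ge0}0.9^n=81$. ∎

*Proof of Theorem 1.* Consider a round in which $N_1(t)=n_*$ and at most 2000 spoilers have been pulled more than $\bar n$ times.

Suppose that $x_1\ge\frac12-6\Delta$. Then $b_1(x)\ge-\frac12-6\Delta$, $b_2(x),b_3(x)\ge-12\Delta$, and $b_4(x)\ge\frac12-6\Delta$. Hence
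$$2A(y,x)\ge(y_4-y_1)/2-12\Delta,$$
and any spoiler with $y_4-y_1>24\Delta$ beats arm 1. By (E3) and independence, no such spoiler exists with probability at most $e^{-12C_0\ell}$.

By (4) and (E1), $\Pi_t(x_1<\frac12-6\Delta)$ is at most the probability that $\mathrm{Bin}(n_*+3,\frac12-6\Delta)$ exceeds its mean by $4n_*\Delta$ or more. Hoeffding's inequality bounds this by $e^{-16n_*\Delta^2}\le e^{-16C_0\ell}$.

Thus $p_1(t)\le2e^{-12C_0\ell}$. By Lemma 6, arm 1 is pulled in this round with probability at most $2e^{-2C_0\ell}$.

If arm 1 is pulled more than $n_*$ times, then either $X>2000$ or it is pulled in a round of the above kind. The total failure probability is at most
$$0.03+\frac{81}{2000}+2Te^{-2C_0\ell}<0.1. \qquad ∎$$

## C Proof of Theorem 2

Put $\delta=\Delta_{\min}/4$, and call an arm *accurate* if its sample is within $\delta$ of the truth. Accurate arms have $u_i\ge1/8$. If $*$ and $j$ are both accurate, then $*$ beats $j$.

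Define $\rho_{i,n}$ and $o_{i,n}$ as in Lemma 2. By that lemma, we can choose $n(s)=\lceil C_L\delta^{-2}\log(s/\delta)\rceil$ so that $\sum_{n\ge n(s)}\mathbb E[o_{i,n}]\le1/s$ for all $s\ge2$. Let
$$n_0=n(K),\qquad h_i=\sum_{n\ge n_0}o_{i,n},\qquad W=\prod_i(1+h_i),\qquad W_{-j}=\frac W{1+h_j}.$$
Independence gives $\mathbb E[W]\le e$, and $1/\rho_{i,n}\le1+h_i$ for $n\ge n_0$. We condition on the streams and consider the rounds after the forced pulls.

While some arm has fewer than $n_0$ pulls, Lemma 3 shows that such an arm is pulled with probability at least $16^{-(n_0+L)}/W$. There are at most $Kn_0$ such pulls. Averaging over the streams, this phase has expected length at most
$$eKn_016^{n_0+L}\le(K/\Delta_{\min})^{C_L/\Delta_{\min}^2}.$$

Afterwards, $Z_t\ge p_*(t)\ge\rho_{j,N_j(t)}/W_{-j}$ for every $j$. If $a_t\ne*$, then $*$ or $a_t$ is inaccurate in the accepted sample.

The first case has conditional probability at most
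$$\frac{1-\rho_{*,N_*(t)}}{Z_t}\le o_{*,N_*(t)}W_{-*}\,\mathbb P(a_t=*\mid\mathcal F_t).$$
Its expected number of occurrences is at most $\mathbb E[h_*W_{-*}]\le e$.

The second case with $a_t=j$ has conditional probability at most $o_{j,N_j(t)}W_{-j}$. Treating the first $n(KT)$ pulls of arm $j$ separately, its expected number of occurrences is at most
$$n(KT)+T\,\mathbb E[W_{-j}]\sum_{n\ge n(KT)}\mathbb E[o_{j,n}]\le n(KT)+e/K.$$
Summing over $j$ completes the proof. ∎

## D Proof of Theorem 3

There is no Condorcet winner and there are no ties, so $P^{(i)}_L<1$ for all $i$ and Lemma 4 applies. Let arm $j$ have weight zero in every maximal lottery.

Consider the event $R^{\rm vN}_t/t\to0$. On it, every limit point of $(N_i(t)/t)_i$ is a maximal lottery, so $N_j(t)=o(t)$. Lemmas 3 and 4 give $Z_t\ge p_j(t)\ge e^{-o(t)}$.

For any arm $i$, every maximal lottery $w$ gives positive weight to some arm that beats $i$. Otherwise, $\sum_kw_kA(P^{(k)},P^{(i)})\ge0$ and the absence of ties would force $w_i=1$, making $i$ a Condorcet winner. By compactness, there is $\beta>0$ such that, for large $t$, every arm $i$ is beaten by some arm $k$ with $N_k(t)\ge\beta t$.

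If also $N_i(t)\ge t/(2K)$, both posteriors are based on linearly many grades. The strong law and Lemma 1(a) then give $p_i(t)\le e^{-\beta't}$ for large $t$, where $\beta'>0$ does not depend on $t$. So the conditional probabilities of pulling an arm with $N_i(t)\ge t/(2K)$ are summable. Almost surely on our event, such pulls eventually stop, and then $N_i(t)\le t/(2K)+O(1)$ for every $i$. This contradicts $\sum_iN_i(t)=t-1$, so the event has probability zero.

For the last statement, suppose that the third assumption fails. The maximal lotteries form a convex set, so one of them, $w$, has full support. Put $\bar P=\sum_iw_iP^{(i)}$. The numbers $A(P^{(i)},\bar P)$ are nonpositive and have $w$-average zero, so they all vanish.

If the $P^{(i)}$ span $\mathbb R^L$, then the point mass on grade $L$ also ties with $\bar P$. This forces $\bar P_L=1$, a contradiction. If arm $k$ stochastically dominates arm $i$, then
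$$A(P^{(k)},\bar P)-A(P^{(i)},\bar P)\ge w_iA(P^{(k)},P^{(i)})>0,$$
which is again a contradiction. ∎

## E Proof of Theorem 4

Fix $0<\delta\le\Delta_{\min}/4$, and put $\Lambda=\sum_{j\ne*}1/\Delta_j$. Define
$$g_j(t)=A(\theta^{(j)}(t),P^{(*)}),\qquad G_t=\{\|\theta^{(*)}(t)-P^{(*)}\|\le\delta\}.$$
A maximal lottery does not lose to $\theta^{(*)}(t)$. On $G_t$ we therefore have
$$\sum_{j\ne*}w_j(t)\,(g_j(t)+\delta)\ge0.\tag{5}$$

Let $\beta_t=4(L+2)\log(Kt)$ and $r_j(t)=\sqrt{\beta_t/(N_j(t)+1)}$. Let $H_t$ be the event that $\|\theta^{(j)}(t)-P^{(j)}\|\le r_j(t)$ for all $j\ne*$. Lemma 1(c) and a union bound over $j$ and $N_j(t)<t$ give $\mathbb P(H_t^c)\le t^{-2}$. This remains true conditionally on the stream of arm $*$.

Put $\phi_j(t)=(r_j(t)-\Delta_j/2)_+$ for $j\ne*$, and $\phi_*(t)=0$. On $H_t$ we have $g_j+\delta\le\phi_j-\Delta_j/4$. So on $G_t\cap H_t$, inequality (5) gives
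$$\sum_jw_j(t)\Delta_j\le4\sum_jw_j(t)\phi_j(t).\tag{6}$$
On every path and for every $s$,
$$\sum_{t\le s}\phi_{a_t}(t)\le\sum_{j\ne*}\int_0^\infty\Big(\sqrt{\beta_s/n}-\Delta_j/2\Big)_+dn=2\beta_s\Lambda.\tag{7}$$
It remains to count the rounds outside $G_t$.

**Lemma 8.** *For every $T$, we have $\sum_{t\le T}\mathbb P(G_t^c)\le C_LK(\log^2K)\,\delta^{-6L}$.*

*Proof.* Condition on the stream of arm $*$, and define $\rho_n$ and $o_n$ for this arm as in Lemma 2. Let $s_n$ count the rounds $t\le T$ with $N_*(t)=n$, and let $\tau_n=s_0+\dots+s_n\ge1$. By (6),
$$\mathbf 1\{G_t\}\le w_*(t)+\frac4{\Delta_{\min}}\sum_jw_j(t)\phi_j(t)+\mathbf 1\{H_t^c\}.$$
Sum this over the rounds with $N_*(t)=n$ and take expectations. These rounds are all at most $\tau_n$, and they contain at most one pull of $*$. By (7) and Jensen's inequality,
$$\rho_n\,\mathbb E[s_n]\le3+\frac{8\Lambda}{\Delta_{\min}}\mathbb E[\beta_{\tau_n}]\le D\,(1+\log\mathbb E[\tau_n]),\tag{8}$$
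where $D=C_LK(\log K)/\delta^2$.

Summing (8) up to $n$ gives $\mathbb E[\tau_n]\le J(1+\log\mathbb E[\tau_n])$, where $J=(n+1)D/\min_{k\le n}\rho_k$. Since $1+\log v\le2\sqrt v$, we obtain $\mathbb E[\tau_n]\le4J^2$. The second bound in Lemma 2 now gives
$$1+\log\mathbb E[\tau_n]\le C_L(n+1)\log(K/\delta).$$
Substituting into (8), the conditional expected number of rounds outside $G_t$ is
$$\sum_n(1-\rho_n)\mathbb E[s_n]\le C_LD\log(K/\delta)\sum_n(n+1)\,o_n .$$
By the first bound in Lemma 2, the last sum has expectation at most $C_L\delta^{1-5L}$. The claim follows because $5L+2\le6L$. ∎

*Proof of Theorem 4.* By (6) and (7),
$$\mathbb E[R_T]\le8\beta_T\Lambda+1+\sum_{t\le T}\mathbb P(G_t^c).$$
Apply Lemma 8 with $\delta=\Delta_{\min}/4$. ∎

## F Proof of Theorem 5

By Lemma 4, all posteriors concentrate at the truth almost surely. Since $w(t)$ is a maximal lottery of $\theta(t)$, for each $k$ we have
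$$\mathbb E\big[A(P^{(k)},P^{(a_t)})\mid\mathcal F_t\big]\le2\,\mathbb E\big[\max_j\|\theta^{(j)}(t)-P^{(j)}\|\bigm|\mathcal F_t\big]\to0.$$
The strong law for bounded martingale differences gives $\limsup_T R^{\rm vN}_T/T\le0$. As $R_T^{\rm vN}\ge0$ by antisymmetry, the first claim follows.

Now assume that the Condorcet winner exists, and keep the notation of Appendix E. Let $x_0=(1-P_L^{(*)})/2>0$. For $j\ne*$, the function $\kappa_j$ is convex and finite on $(-\infty,x_0)$, and it vanishes exactly on $(-\infty,-\Delta_j]$. It is therefore continuous and strictly increasing on $[-\Delta_j,x_0)$. For each $x<x_0$, almost surely,
$$\frac1n\log\pi_{j,n}\big(A(\theta,P^{(*)})\ge x\big)\to-\kappa_j(x).\tag{9}$$
This is an instance of the inverse Sanov theorem (Ganesh and O'Connell 1999). The upper bound follows from Lemma 1(a), compactness, and lower semicontinuity of the KL divergence. The lower bound follows from Lemma 1(b), applied to a near-minimizer at a level slightly above $x$.

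Fix $0<\delta<\eta\le\Delta_{\min}/4$ with $\delta<x_0$. For $x\ge-\eta$, define
$$Y_j(x)=\sum_{t\le T}\mathbf 1\{a_t=j,\ g_j(t)\ge x\}.$$

**Lemma 9.** *For $j\ne*$,*
$$\limsup_{T\to\infty}\frac{\mathbb E[Y_j(-\eta)]}{\log T}\le\frac1{\kappa_j(-\eta)},\qquad\mathbb E[Y_j(\delta)]=o(\log T).$$

*Proof.* On $H_t$, the inequality $g_j(t)\ge-\eta$ forces $r_j(t)\ge\Delta_{\min}/2$. Hence
$$Y_j(x)\le4\beta_T/\Delta_{\min}^2+\sum_{t\ge1}\mathbf 1\{H_t^c\}.$$
So $Y_j(x)/\log T$ is dominated by an integrable variable. By the reverse Fatou lemma, it suffices to prove both statements almost surely.

Take $0<\kappa'<\kappa_j(-\eta)$ and $\epsilon>0$. By (9), for large $t$ with $N_j(t)\ge(1+\epsilon)\log t/\kappa'$, the event $g_j(t)\ge-\eta$ has conditional probability at most $t^{-1-\epsilon}$. It therefore occurs in only finitely many such rounds. This proves the first statement.

For the second, suppose that $g_j(t)\ge\delta/2$ and that every other arm's sample is within $\delta/4$ of the truth. In the sample, arm $j$ then beats $*$ by at least $\delta/4$, and $*$ beats every remaining arm by at least $\Delta_{\min}/2$. Put $v=1-w_*-w_j$. The lottery loses neither to $*$ nor to $j$, so
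$$w_j\ge\Delta_{\min}v,\qquad v\ge\delta w_*/2 .$$
Thus $w_j\ge\omega$ for some $\omega>0$ depending only on $\delta$ and $\Delta_{\min}$.

Choose $0<\zeta<\kappa_j(\delta)-\kappa_j(\delta/2)$. By posterior concentration and (9), for large $t$,
$$\mathbb P(a_t=j\mid\mathcal F_t)\ge\frac\omega2\,\Pi_t(g_j\ge\delta/2)\ge e^{\zeta N_j(t)}\,\Pi_t(g_j\ge\delta).$$
The sum $\sum_te^{-\zeta N_j(t)}\mathbb P(a_t=j\mid\mathcal F_t)$ has expectation at most $\sum_ne^{-\zeta n}<\infty$. Hence $\sum_t\Pi_t(g_j\ge\delta)<\infty$ almost surely, and $g_j(t)\ge\delta$ occurs only finitely often. ∎

*Proof of Theorem 5.* On $G_t$, inequality (5) implies
$$(\eta-\delta)\sum_{j\ne*}w_j\mathbf 1\{g_j<-\eta\}\le\sum_{j\ne*}w_j\big(2\delta\,\mathbf 1\{g_j\ge-\eta\}+\mathbf 1\{g_j\ge\delta\}\big).$$
Therefore
$$\mathbb E[R_T]\le\sum_{j\ne*}\Big(\Delta_j+\frac{2\delta}{\eta-\delta}\Big)\mathbb E[Y_j(-\eta)]+\sum_{j\ne*}\frac{\mathbb E[Y_j(\delta)]}{\eta-\delta}+\sum_{t\le T}\mathbb P(G_t^c).$$
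Divide by $\log T$ and let $T\to\infty$, using Lemmas 8 and 9. Letting $\delta\to0$ and then $\eta\to0$ completes the proof. ∎
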